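# ADMISSIBLE AND MINIMAX ESTIMATES OF THE MEAN OF A MULTIPARAMETER EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The subject of this paper is theorem 4.4 of Girshick and Savage [13], and only the elements of decision theory and of exponential families are presupposed. That theorem says that when the natural parameter of a one parameter family ranges over the whole line, the sample mean is admissible and minimax for squared error divided by the variance. With $d$ parameters, mean $\theta$ and covariance matrix $\Sigma(\theta)$, the corresponding loss is

$$W(g,\theta)=(g-\theta)'\,\Sigma(\theta)^{-1}(g-\theta). \tag{1.1}$$

Girshick and Savage expected their results to carry over to quadratic forms. We examine how far this one does.

For $d=1$ the theorem was extended to other linear estimates by Karlin [17] and his successors (see [10]). For $d>1$ admissibility can fail under (1.1), as it does for three normal means [23] and for two Poisson means [7], although in both cases the sample mean remains minimax. The positive results known to us concern either special families or a different loss. Olkin and Sobel [21] treat multinomial and binomial distributions, and Gutmann [14] treats products of problems with finite sample spaces. Brown and Hwang [5] treat general families with a fixed quadratic form, and their theorem gives admissibility of the sample mean for $d\le2$.

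Our first result (section 3) is that the whole conclusion of the Girshick–Savage theorem holds in every dimension under a volume condition which is void for $d=1$. In particular, it holds if the $i$th coordinate has tails of order $\exp(-a|x_i|^{p_i})$ and

$$1/p_1+\cdots+1/p_d\le1. \tag{1.2}$$

No independence, symmetry or smoothness is needed, and for every choice of exponents violating (1.2) the assertion is false.

The second result (section 4) identifies a number $\lambda$, attached to the family, which decides the minimax property. If the family has log-concave densities, in any dimension, the sample mean is minimax for every sample size if and only if $\lambda=0$. The same criterion holds for all one parameter families. This settles when the sample mean is minimax in the case left open in [13], where the natural range is not the whole line.

The third result (section 5) is that even the minimax half of the theorem is false in general. For each $d\ge2$ there is a family with natural range $\mathbb R^d$ whose sample mean is minimax for no sample size. Finally, section 6 proves the conjecture on sequential estimation with which [13] ends, and extends it to every family with $\lambda=0$.

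## 2. A lower bound for the risk

Let $\psi$ be a measure on $\mathbb R^d$ not carried by a hyperplane, and let

$$\kappa(\tau)=\log\int e^{\tau\cdot x}d\psi(x),\qquad dP_\tau=e^{\tau\cdot x-\kappa(\tau)}d\psi .$$

The *natural range* $T$ is the interior of the set where $\kappa$ is finite, and is assumed nonempty. The map $\theta=\nabla\kappa(\tau)$ is a diffeomorphism of $T$ onto a connected open set $\Theta$, and $\Sigma=D^2\kappa$. Write $\langle v,w\rangle_\theta=v'\Sigma^{-1}w$, with norm $\|v\|_\theta$.

An estimate is a measurable function $g$, with values in $\mathbb R^d$, of $n$ independent observations $x^1,\dots,x^n$. Since the loss is strictly convex, randomized estimates may be ignored. Put

$$R_n(g,\theta)=nE_\theta\|g-\theta\|_\theta^2,\qquad V_n=\inf_g\sup_\theta R_n(g,\theta).$$

The sample mean $\bar x$ has $R_n=d$, so it is minimax exactly when $V_n=d$.

A *test function* is a nonzero Lipschitz function with compact support in $\Theta$. Define

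$$J(h)=\int_\Theta\nabla h'\,\Sigma\,\nabla h\,d\theta,\qquad \lambda=\inf_h\frac{J(h)}{\int h^2\,d\theta}. \tag{2.1}$$

By mollification, smooth test functions give the same infimum. Neither $V_n$ nor $\lambda$ is changed by an invertible affine transformation of $x$.

LEMMA 1. *If $g=\bar x+f$ has finite risk everywhere and $b(\theta)=E_\theta f$, then $b$ is smooth and*

$$R_n(g,\theta)-d=2\operatorname{div}b(\theta)+nE_\theta\|f\|_\theta^2. \tag{2.2}$$

PROOF. A Laplace transform may be differentiated under the integral sign in an open set of convergence. The gradient of the log likelihood with respect to $\theta$ is $n\Sigma^{-1}(\bar x-\theta)$. Hence $\operatorname{div}b=nE_\theta\langle f,\bar x-\theta\rangle_\theta$, and expanding the square gives (2.2).

THEOREM 2.1.¹ (a) *For every $n$, $V_n\ge d-4\lambda/n$.*

(b) *Suppose that for each compact $K\subset\Theta$ there are test functions equal to 1 on $K$ with $J(h)$ arbitrarily small. Then $\lambda=0$, and for every $n$ the sample mean is, up to null sets, the only minimax estimate. In particular it is admissible.*

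PROOF. Let $g=\bar x+f$ have bounded risk, and put $A^2=\int h^2E_\theta\|f\|_\theta^2\,d\theta<\infty$. Lemma 1, integration by parts and Schwarz's inequality give

$$\int h^2(R_n-d)\,d\theta=nA^2-4\int h\,\nabla h\cdot b\,d\theta\ \ge\ nA^2-4A\sqrt{J(h)}. \tag{2.3}$$

The last expression is at least $-4J(h)/n$, which proves (a).

Under the hypothesis of (b), clearly $\lambda=0$. If $R_n\le d$, then (2.3) gives $A\le4\sqrt{J(h)}/n$, so $\int_KE_\theta\|f\|_\theta^2\,d\theta=0$ for every $K$. The $P_\tau$ have the same null sets, and therefore $f=0$ almost surely.

We shall also use a known property of log-concave densities [18, theorem 5 of the arXiv version]. There are positive constants $a_d,b_d$ such that every upper semicontinuous log-concave density $\rho$ on $\mathbb R^d$ with mean 0 and covariance $I$ satisfies

$$\rho(z)\le e^{b_d-a_d|z|},\qquad\rho(0)\ge e^{-b_d}. \tag{2.4}$$

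Below, $C$ and $c$ denote positive constants, independent of $\theta$, which may change from line to line.

> ¹ The method of this theorem is standard. It combines the information inequality argument of Hodges and Lehmann [16], used with the divergence theorem in [21], and the limiting Bayes argument of Blyth [2]. The hypothesis of (b) is a recurrence condition of the kind introduced by Brown [4]. The work lies in deciding when such conditions hold.

## 3. Admissible minimax estimates for families whose natural range is the whole space

THEOREM 3.1. *Let $T=\mathbb R^d$ and $D_s=\{\tau:\kappa(\tau)+\kappa(-\tau)\le s\}$. If*

$$\limsup_{s\to\infty}\ s^{1-d}\operatorname{vol}D_s>0, \tag{3.1}$$

*then $\lambda=0$, and for every $n$ the sample mean is admissible and is the only minimax estimate.*

For $d=1$ condition (3.1) always holds, so the theorem of Girshick and Savage is a special case. Two lemmas precede the proof.

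When $T=\mathbb R^d$ we may take $\psi$ to be a probability measure with mean 0. Then $\kappa\ge\kappa(0)=0$, and by strict convexity $\kappa(\tau)\ge c|\tau|-C$. Since $d\theta=\det\Sigma\,d\tau$ and $\nabla_\theta=\Sigma^{-1}\nabla_\tau$,

$$J(h)=\int\nabla_\tau h'\,U\,\nabla_\tau h\,d\tau,\qquad U=(\det\Sigma)\,\Sigma^{-1}. \tag{3.2}$$

The matrix $U$ is the cofactor matrix of the Jacobian of $\nabla\kappa$, so its rows have zero divergence in $\tau$. In the two lemmas all derivatives are with respect to $\tau$.

LEMMA 1. *Let $F$ be smooth and convex with compact sublevel sets. For $t>\min F$ and $L>0$, let $h=\min\{1,(t+L-F)_+/L\}$. Then*

$$J(h)\le\frac1L\int_{F\le t+L}\operatorname{tr}(UD^2F)\,d\tau .$$

PROOF. Almost everywhere $\nabla h$ is either 0 or $-\nabla F/L$. Therefore

$$J(h)=-\frac1L\int\nabla h'\,U\nabla F\,d\tau=\frac1L\int h\operatorname{tr}(UD^2F)\,d\tau .$$

The trace is nonnegative and $0\le h\le1$, which proves the lemma.

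LEMMA 2.² *Let $\Gamma$ be an ellipsoid centered at 0 on which $\kappa\le s$. There is a test function, equal to 1 on $\Gamma/4$ and to 0 outside $\Gamma/2$, with*

$$J(h)\le C_d\,s^{d-1}/\operatorname{vol}\Gamma,$$

*where $C_d$ depends only on $d$.*

PROOF. Write $\Gamma=\{F\le1\}$ with $F$ a quadratic form, and apply lemma 1 with $t=1/16$ and $L=3/16$. Let $G=\kappa+sF$. Since $\det(I+M)\ge\operatorname{tr}M$ for positive semidefinite $M$, we have $s\operatorname{tr}(UD^2F)\le\det D^2G$. The map $\nabla G$ is one to one, so

$$J(h)\le\frac{16}{3s}\operatorname{vol}\nabla G(\Gamma/2).$$

On $\Gamma$ we have $0\le G\le2s$. For $\tau,v\in\Gamma/2$, convexity gives

$$\nabla G(\tau)\cdot v\le G(\tau+v)-G(\tau)\le2s.$$

Thus $\nabla G(\Gamma/2)\subset4s\,\Gamma^\circ$, where $\Gamma^\circ$ is the polar ellipsoid. The product $\operatorname{vol}\Gamma\cdot\operatorname{vol}\Gamma^\circ$ depends only on $d$, and the lemma follows.

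PROOF OF THEOREM 3.1. The sets $D_s$ are symmetric convex bodies which eventually contain any given compact set. By John's theorem there are centered ellipsoids with $\Gamma_s\subset D_s\subset\sqrt d\,\Gamma_s$. Since $\kappa\ge0$, we have $\kappa\le s$ on $\Gamma_s$. By (3.1), the functions $h_s$ of lemma 2 satisfy $J(h_s)\le C$ along a sequence $s\to\infty$.

Given a compact set of values of $\tau$, choose $s_1,s_2,\dots$ from this sequence so that $\Gamma_{s_1}/4$ contains the set and $\Gamma_{s_j}/2\subset\Gamma_{s_{j+1}}/4$. The gradients of the $h_{s_j}$ are carried by disjoint sets. The average of the first $k$ of these functions therefore has $J\le C/k$, and it equals 1 on the given set. Theorem 2.1(b) completes the proof.

For $1\le p_i\le\infty$, say that a family is *of type* $(p_1,\dots,p_d)$ if $T=\mathbb R^d$ and, for each $i$, $\int\exp(a|x_i|^{p_i})\,d\psi<\infty$ for some $a>0$. When $p_i=\infty$ this is to mean that $x_i$ is bounded. When $p_i=1$ it is no further restriction.

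THEOREM 3.2. (a) *If $\sum1/p_i\le1$, the conclusions of theorem 3.1 hold for every family of type $(p_1,\dots,p_d)$.*

(b) *If $\sum1/p_i>1$, there is a family of that type for which $\bar x$ is inadmissible for every $n$.*

Part (a) covers, for example, every family with $T=\mathbb R^d$ and at most one unbounded coordinate. In particular it covers every family with bounded support.

PROOF (a). Let $e_i$ be the $i$th unit vector. If $p_i>1$, Young's inequality gives $\kappa(te_i)\le C(1+|t|^{q_i})$, where $1/p_i+1/q_i=1$. Hence for large $s$ the set $D_s$ contains the points $\pm cs^{1-1/p_i}e_i$, and this is trivially true when $p_i=1$. The convex hull of these $2d$ points has volume proportional to $s^{d-\sum1/p_i}$, so (3.1) holds.

PROOF (b).³ By increasing slightly any exponent equal to 1, we may suppose that all $p_i>1$, with $\nu=\sum1/p_i$ still greater than 1. Let $\psi$ be the product of the measures $\exp(-|x_i|^{p_i})\,dx_i$, taking the uniform measure on $[-1,1]$ when $p_i=\infty$. Indices below run over the finite $p_i$. For $A\ge1$ put

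$$H(x)=A+\sum|x_i|^{p_i},\qquad f_i(x)=\frac{x_i}{p_iH(x)},$$

and let the remaining components of $f$ vanish. Constants will not depend on $A$.

Consider a single observation, and write $x_i=\theta_i+\sigma_iZ_i$, where $\sigma_i^2$ is the variance of $x_i$. By (2.4), each moment of $Z_i$ is bounded uniformly in $\theta$. Moreover

$$c(1+|\theta_i|)^{2-p_i}\le\sigma_i^2\le C(1+|\theta_i|)^{2-p_i}. \tag{3.3}$$

To see this, drop the index and let $m=(\tau/p)^{1/(p-1)}$ for $\tau>0$. Then $y=x/m$ has density proportional to $\exp[-m^p(|y|^p-py)]$. Laplace's method gives $\theta\sim m$ and $\sigma^2\sim m^{2-p}/[p(p-1)]$ as $\tau\to\infty$. Symmetry and continuity yield (3.3).

Let $Q$ be the box with opposite corners $\theta$ and $x$, and put

$$Y=H(\theta)^{-1}\sup_{\xi\in Q}\sum\big||\xi_i|^{p_i}-|\theta_i|^{p_i}\big| .$$

By the mean value theorem and (3.3), $Y\le CH(\theta)^{-1/2}\sum(1+|Z_i|)^{p_i}$. Consequently

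$$EY^2\le CH(\theta)^{-1},\qquad P(Y>\tfrac12)\le CH(\theta)^{-4}. \tag{3.4}$$

Now $\partial_if_i=1/(p_iH)-|x_i|^{p_i}/H^2$. For $\xi\in Q$, the quantity $H(\theta)|\partial_if_i(\xi)-\partial_if_i(\theta)|$ is thus at most $CY$ when $Y\le\frac12$, and at most $2H(\theta)$ in any case.

The value of $f_i$ with $x_i$ replaced by $\theta_i$ is independent of $Z_i$. Subtracting it and using the mean value theorem, we find points $\xi^i\in Q$ for which

$$\operatorname{div}E_\theta f=\sum\sigma_i^{-1}E[Z_if_i(x)]=\sum E[Z_i^2\,\partial_if_i(\xi^i)].$$

By (3.4) and Schwarz's inequality,

$$H(\theta)\operatorname{div}E_\theta f\ \ge\ H(\theta)\operatorname{div}f(\theta)-CH(\theta)^{-1/2}\ \ge\ \nu-1-CA^{-1/2}.$$

Fix $A$ so large that the last expression is at least $(\nu-1)/2$.

Next, (3.3) gives $E(x_i/\sigma_i)^4\le CH(\theta)^2$, and (3.4) gives $EH(x)^{-4}\le CH(\theta)^{-4}$. Hence $E\|f\|_\theta^2\le C/H(\theta)$. For $g=\bar x-(\epsilon/n)\sum_jf(x^j)$, equation (2.2) and convexity of the squared norm now give

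$$R_n(g,\theta)-d\le\frac{-\epsilon(\nu-1)+Cn\epsilon^2}{H(\theta)} .$$

For small $\epsilon>0$ this is negative for all $\theta$, which proves (b).

The minimax property alone requires much less.

THEOREM 3.3.⁴ *If $\int\exp[a|x|\log(1+|x|)]\,d\psi<\infty$ for every $a>0$, then $\lambda=0$, and $\bar x$ is minimax for every $n$.*

PROOF. Here $T=\mathbb R^d$, and we normalize $\psi$ as before. Let $M(t)$ be the volume of $\nabla\kappa(\{\kappa\le t\})$. Apply lemma 1 with $F=\kappa$, for which $\operatorname{tr}(UD^2F)=d\det\Sigma$. This gives

$$\lambda M(t)\le(d/L)\,M(t+L).$$

If $\lambda>0$, the choice $L=2d/\lambda$ shows that $M$ grows at least exponentially.

On the other hand, $|\tau||x|\le a|x|\log(1+|x|)+|\tau|e^{|\tau|/a}$, so that $\kappa(\tau)\le C_a+|\tau|e^{|\tau|/a}$ for every $a$. By convexity,

$$|\nabla\kappa(\tau)|\le\max_{|v|\le1}\kappa(\tau+v)\le e^{o(|\tau|)}.$$

The set $\{\kappa\le t\}$ has radius $O(t)$, so $M(t)\le e^{o(t)}$. Hence $\lambda=0$, and theorem 2.1(a) applies.

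> ² This is a real variable relative of the inequality of Chern, Levine and Nirenberg [6].
>
> ³ The improving estimate is of the kind used by Stein [23] and Berger [1].
>
> ⁴ That subexponential volume growth excludes a spectral gap is familiar in Riemannian geometry; see Brooks [3].

## 4. A necessary and sufficient condition for the sample mean to be minimax

The natural range is now arbitrary. Consider the condition

$$\sup_\theta E_\theta\exp(a\|x-\theta\|_\theta)<\infty\quad\text{for some }a>0. \tag{4.1}$$

By (2.4), it holds whenever $\psi$ has a log-concave density.

THEOREM 4.1.⁵ *Under (4.1),*

$$V_n=d-\frac{4\lambda}{n}+O(n^{-2}). \tag{4.2}$$

*The sample mean is minimax for every $n$ if $\lambda=0$, and for at most finitely many $n$ if $\lambda>0$.*

PROOF. In view of theorem 2.1(a), only the upper bound in (4.2) is needed.

We use the following known fact [22, chapter 4]. For a smooth positive definite matrix function $\Sigma$ on a connected open subset of $\mathbb R^d$, with $\lambda$ defined by (2.1), the equation

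$$\operatorname{div}(\Sigma\nabla\varphi)+\lambda\varphi=0$$

has a smooth positive solution. For such a solution on $\Theta$ put $B=2\Sigma\nabla\log\varphi$. Differentiation gives

$$2\operatorname{div}B+\|B\|_\theta^2=-4\lambda. \tag{4.3}$$

Given $\theta_0$, introduce *standard coordinates*: transform $x$ affinely so that $\theta_0=0$ and $\Sigma(\theta_0)=I$, and take the distribution at $\theta_0$ for $\psi$. The equation for $\varphi$ keeps its form, and $B$ transforms as a vector. All bounds below are independent of $\theta_0$.

By (4.1), $\int e^{\tau\cdot x}d\psi$ is holomorphic and bounded in the complex ball $|\tau|<a$, and it equals 1 at the center. Hence $\kappa$ is holomorphic and bounded in a smaller fixed ball. Cauchy's estimates and the inverse function theorem give an $r>0$ such that the ball $|\theta|\le3r$ lies in $\Theta$, with $I/2\le\Sigma\le2I$ and each derivative of $\Sigma$ bounded there.

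Harnack's inequality then bounds $\varphi/\varphi(0)$ away from 0 and $\infty$ on $|\theta|\le2r$. The interior Schauder estimates bound each of its derivatives on $|\theta|\le r$ (see [11, chapters 6 and 8]). Thus there is a constant $\beta$ which bounds $B$ and its first three derivatives on $|\theta|\le r$, in every system of standard coordinates.

Let $S=n^{-1}\sum(x^j-\bar x)(x^j-\bar x)'$. Define $\tilde B=B(\bar x)$ if $\bar x\in\Theta$, $S$ is nonsingular, and

$$B(\bar x)'S^{-1}B(\bar x)\le2\beta^2 .$$

Otherwise let $\tilde B=0$. Take $g=\bar x+\tilde B/n$. This definition is independent of the affine coordinates, so the risk at $\theta_0$ may be computed in standard ones, where

$$R_n(g,\theta_0)-d=2E(\bar x\cdot\tilde B)+n^{-1}E|\tilde B|^2. \tag{4.4}$$

On the event $\{|\bar x|\le r,\ S\ge I/2\}$ we have $\tilde B=B(\bar x)$. Each moment of $x$ is bounded, so the complement of this event has probability $O(n^{-k})$ for every $k$. Also $|\tilde B|^2\le2\beta^2\operatorname{tr}S$ always. By Schwarz's inequality, the complement contributes $O(n^{-2})$ to both expectations in (4.4), and to the expectation of any fixed monomial in $\bar x$.

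On the event itself, expand $B(\bar x)$ about 0 through second order, with remainder $O(|\bar x|^3)$. We have $E\bar x=0$ and $E\bar x\bar x'=I/n$, and the third and fourth moments of $\bar x$ are $O(n^{-2})$. Therefore

$$E(\bar x\cdot\tilde B)=n^{-1}\operatorname{div}B(0)+O(n^{-2}),\qquad E|\tilde B|^2=|B(0)|^2+O(n^{-1}).$$

By (4.3) and (4.4), $R_n(g,\theta_0)=d-4\lambda/n+O(n^{-2})$ uniformly in $\theta_0$. This proves the theorem.

With one parameter, (4.1) can be dropped and the sample size plays no part. Write $\sigma^2$ for $\Sigma$.

THEOREM 4.2. *For any family with $d=1$ and any $n$, the following are equivalent:*

1. *$\bar x$ is not minimax;*
2. *$\lambda>0$;*
3. *for some real $\mu$, the ratio $(\theta-\mu)^2/\sigma^2$ is bounded.*

PROOF. Theorem 2.1(a) shows that 1 implies 2. If the ratio in 3 is at most $M$, the estimate $\bar x-\epsilon(\bar x-\mu)$ has $R_n\le(1-\epsilon)^2+n\epsilon^2M$. This is less than 1 for small $\epsilon>0$, so 3 implies 1.

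Assume 2, and let $T=(\tau_-,\tau_+)$. Here $J(h)=\int(dh/d\tau)^2d\tau$. Piecewise linear test functions equal to 1 on $[s,t]$ give

$$\lambda[\theta(t)-\theta(s)]\le\frac1{\tau_+-t}+\frac1{s-\tau_-},$$

with $1/\infty=0$. For $s\ge t$ this inequality is trivial. There is therefore a real $\mu$ with

$$\sup_t\Big[\theta(t)-\frac1{\lambda(\tau_+-t)}\Big]\le\mu\le\inf_s\Big[\theta(s)+\frac1{\lambda(s-\tau_-)}\Big].$$

Translate $x$ so that $\mu=0$. Then

$$-\frac1{\tau-\tau_-}\le\lambda\theta(\tau)\le\frac1{\tau_+-\tau}. \tag{4.5}$$

By symmetry it suffices to consider points where $\theta=\theta(\tau)>0$, and then $\tau_+<\infty$.

Fix $z\ge1/\lambda$ so large that $(e\lambda z)^{-1/\lambda}>e^{-z/2}$, and put $s=z/\theta$. Suppose first that $4s\le\tau-\tau_-$. For $0<v\le2s$,

$$E_\tau e^{-vx}=\exp\Big[-\int_0^v\theta(\tau-r)\,dr\Big].$$

By (4.5) and monotonicity, the integrand lies between $-1/[\lambda(\tau-r-\tau_-)]$ and $\min\{\theta,1/(\lambda r)\}$. Hence

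$$E_\tau e^{-sx}\ge(e\lambda z)^{-1/\lambda},\qquad E_\tau e^{-2sx}\le2^{1/\lambda}.$$

Split the first expectation at $x=\theta/2$. The inequalities of Schwarz and Chebyshev give

$$(e\lambda z)^{-1/\lambda}\le e^{-z/2}+2^{1/(2\lambda)}\cdot2\sigma/\theta,$$

which bounds $\theta/\sigma$.

In the remaining case $T$ is bounded and $\theta<4z/(\tau-\tau_-)$. Together with (4.5) this gives $\theta\le C$. The set where $|\theta(\tau)|\le C$ is a bounded interval on which $\kappa$ is Lipschitz, and hence bounded. On it, every $P_\tau$ dominates a fixed positive multiple of the restriction of $\psi$ to a fixed compact interval. That interval can be chosen so that the restriction is not carried by one point. Thus $\sigma$ is bounded away from zero there, and $\theta/\sigma$ is again bounded. This proves 3.

> ⁵ The use of principal eigenvalues and positive solutions in second order minimax theory is due to Levit [19]; see also Hartigan [15]. What is needed here is an error term uniform over all of $\Theta$, however $\Sigma$ degenerates, since only that decides the minimax property at a finite $n$. The truncation by $S$ in the proof supplies it.

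## 5. A family with full natural range whose sample mean is never minimax

THEOREM 5.1. *For every $d\ge2$ there is a family with log-concave densities and $T=\mathbb R^d$ such that $V_n<d$ for every $n$.*

The construction uses an increasing family of rhombi whose area grows exponentially while the two diagonals take turns in standing almost still. The pauses make $T$ the whole space, and the growth of the area makes $\lambda$ positive.

Let $t_0=0$ and $t_{k+1}=t_k+e^{t_k}$. Put $\zeta(t)=0$ for $t\le0$, and

$$\zeta(t)=\tfrac12(-1)^k\min(t-t_k,\ t_{k+1}-t)\qquad(t_k\le t\le t_{k+1}).$$

Define

$$r_1=\frac1{1+e^{-\zeta}},\qquad r_2=\frac1{1+e^{\zeta}},\qquad \ell_i(t)=\exp\int_0^tr_i(s)\,ds .$$

Then, apart from the corners of $\zeta$,

$$r_1+r_2=1,\qquad|r_i'|\le r_i/2. \tag{5.1}$$

Each $\ell_i$ increases strictly from 0 to $\infty$, because $r_i\ge\frac12$ on the negative axis and on every second interval $[t_k,t_{k+1}]$. For $x\in\mathbb R^d$ let

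$$N_s(x)=\frac{|x_1|}{\ell_1(s)}+\frac{|x_2|}{\ell_2(s)},\qquad w(x)=\int_0^\infty[N_s(x)-1]_+\,ds+\sum_{i\ge3}x_i^2. \tag{5.2}$$

The function $w$ is finite and convex. Take $d\psi=e^{-w}dx$.

LEMMA 1. *$T=\mathbb R^d$.*

PROOF. For odd $k$, the bound $r_1\le e^\zeta$ shows that the integral of $r_1$ over $[t_k,t_{k+1}]$ is at most 4. Hence $\ell_1\le e^{t_k+4}$ on that interval, which therefore contributes at least $e^{-4}$ to $\int_0^\infty ds/\ell_1$. This integral diverges, and the even intervals give the same conclusion for $\ell_2$. For every $t>0$,

$$w(x)\ge|x_1|\int_0^t\frac{ds}{\ell_1}+|x_2|\int_0^t\frac{ds}{\ell_2}-t+\sum_{i\ge3}x_i^2 .$$

So $w(x)/|x|\to\infty$ as $|x|\to\infty$, which proves the lemma.

For $(x_1,x_2)\ne0$, let $t=t(x)$ be the unique solution of $N_t(x)=1$, and put

$$B(x)=(r_1(t)x_1,\ r_2(t)x_2,\ 0,\dots,0).$$

Put $B=0$ where $x_1=x_2=0$.

LEMMA 2. *$B$ is locally Lipschitz, and $\operatorname{div}B\ge\frac12$ almost everywhere.*

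PROOF. Where $|x_1|+|x_2|\le1$ we have $B=\frac12(x_1,x_2,0,\dots,0)$. Away from $x_1=x_2=0$, the implicit function theorem, applied in each closed quadrant, shows that $t(x)$ is locally Lipschitz. Hence so is $B$.

With $\alpha_i=|x_i|/\ell_i(t)$, differentiation of $N_t(x)=1$ gives $x_i\partial_it=\alpha_i/(r_1\alpha_1+r_2\alpha_2)$. By (5.1), almost everywhere

$$\operatorname{div}B=1+\frac{r_1'\alpha_1+r_2'\alpha_2}{r_1\alpha_1+r_2\alpha_2}\ge\frac12 .$$

LEMMA 3. *$\sup_\theta\|B(\theta)\|_\theta<\infty$.*

PROOF. Apply (2.4) to the standardized density of the member of the family with mean $\theta$. The linear term in its exponent cancels from a second difference, so for every vector $v$

$$w(\theta+v)+w(\theta-v)-2w(\theta)\ge2a_d\|v\|_\theta-4b_d. \tag{5.3}$$

We may assume $B(\theta)\ne0$. Take $v=B(\theta)/4$, and write $t=t(\theta)$ and $r_i=r_i(t)$. The first two coordinates of $\theta\pm v$ are $(1\pm r_i/4)\theta_i$. No sign changes, so each $N_s$ is affine on the segment joining these two points.

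By (5.1), $r_i(s)\ge r_i/2$ for $|s-t|\le1$. Hence

$$\ell_i(t+1)\ge(1+r_i/4)\,\ell_i(t),\qquad\ell_i(t-1)\le e^{-r_i/2}\ell_i(t)\le(1-r_i/4)\,\ell_i(t).$$

It follows that $N_s\le1$ on the whole segment when $s\ge t+1$, and $N_s\ge1$ on the whole segment when $s\le t-1$. In both cases the integrand of (5.2) has second difference zero. For $|s-t|\le1$ its second difference is at most

$$N_s(\theta+v)+N_s(\theta-v)=2N_s(\theta)\le2e.$$

The left side of (5.3) is therefore at most $4e$, and the lemma follows.

PROOF OF THEOREM 5.1. By lemmas 2 and 3, every test function satisfies

$$\frac12\int h^2d\theta\le\int h^2\operatorname{div}B\,d\theta=-2\int h\,\nabla h\cdot B\,d\theta\le C\Big(J(h)\int h^2d\theta\Big)^{1/2}.$$

Thus $\lambda>0$. By theorem 4.1 there is an $m$ such that $V_n<d$ for all $n\ge m$.

Now replace $\psi$ by its $m$-fold convolution, which again has a log-concave density and natural range $\mathbb R^d$. The new family has mean $m\theta$ and covariance $m\Sigma$. The total of the observations is sufficient, so the value $V_n$ for the new family equals $V_{mn}$ for the old one. This is less than $d$ for every $n\ge1$.

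## 6. Fixed sample sizes as minimax sequential procedures

Let $c(m)\ge0$ be an arbitrary cost of taking $m$ observations, to be added to the loss (1.1). A sequential procedure may be randomized. Its sample size $N$ is required to satisfy $1\le N<\infty$ with probability one for each $\theta$.

THEOREM 6.1.⁶ *If $\lambda=0$, every sequential procedure satisfies*

$$\sup_\theta E_\theta[W(g,\theta)+c(N)]\ge\inf_{m\ge1}\Big[\frac dm+c(m)\Big].$$

*Hence the mean of a sample of fixed size $m$ is minimax among sequential procedures whenever $m$ attains the infimum.*

This applies to the families of theorems 3.1 and 3.3. The case $d=1$, $T=\mathbb R$ is the conjecture at the end of [13].

PROOF. Give $\theta$ the prior density $h^2$, where $h$ is a smooth test function with $\int h^2d\theta=1$. The stopping rule contributes to the likelihood only a factor free of $\theta$. The posterior density $\pi$ at stopping is therefore proportional to $h^2\exp\{N[\tau\cdot\bar x-\kappa(\tau)]\}$, and

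$$\nabla\pi=N\pi\,\Sigma^{-1}\xi,\qquad\xi=\bar x-\theta+\gamma/N,\qquad\gamma=2\Sigma\nabla h/h .$$

Write $E^*$ for posterior expectation. Since $\pi$ is smooth with compact support, integration by parts gives, for every vector $v$ not depending on $\theta$,

$$E^*\langle v-\theta,\xi\rangle_\theta=d/N. \tag{6.1}$$

Put $A^2=E^*\|\xi\|_\theta^2$ and $K=E^*\|\gamma\|_\theta^2$, both of which are finite. Taking $v=\bar x$ in (6.1),

$$A^2=d/N+N^{-1}E^*\langle\gamma,\xi\rangle_\theta\le d/N+A\sqrt K .$$

In particular $A\le\sqrt d+\sqrt K$. Taking $v=g$ in (6.1) and expanding $E^*\|g-\theta-\xi\|_\theta^2\ge0$, we obtain

$$E^*W(g,\theta)\ge2d/N-A^2\ge d/N-\sqrt{dK}-K .$$

The unconditional expectation of $K$ is $4J(h)$. The Bayes risk, including cost, is thus at least

$$\inf_m\,[d/m+c(m)]-2\sqrt{dJ(h)}-4J(h).$$

Since $\lambda=0$, $J(h)$ can be made arbitrarily small, and the theorem follows.

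One question is left open. The condition $\lambda=0$ is sufficient in every family for $\bar x$ to be minimax for all $n$, but its necessity has been proved only when $d=1$ or (4.1) holds. We conjecture that it is always necessary.

> ⁶ Theorems of this kind are known for bounded observations with $d=1$ [13], for the classical families [8], and for various exponential families of processes [20]. Information inequalities for linear costs are given in [9]. The proof here is a conditional form of the van Trees argument [12].
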